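# Statistical and computational limits of selecting skewness variables in joint location, scale and skewness models with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood is used to select the covariates that affect skewness, but its theory does not say how weak an effect can be found, or at what computational cost. We study both questions in the joint location, scale and skewness model with a skew-t-normal distribution. The results are uniform in the known degrees of freedom $\nu\in[3,\infty]$, including the singular skew-normal case. We assume $p$ Gaussian covariates with unknown, well-conditioned covariance, bounded $s$-sparse coefficients, $s\le\sqrt p$ and $s\log p\le n\le p^{O(1)}$. With $r=(s\log p/n)^{1/2}$, the minimax rate for the skewness slopes, up to a common sign, is $\min\{\nu r,r^{1/2}\}$. A polynomial-time estimator attains $\min\{\nu r,s^{1/4}r^{1/2},r^{1/3}\}$. When $s$ and $p$ grow as powers of $n$, with $s^2=o(p)$ and $s$ polynomially smaller than $n$, this slower rate is optimal for polynomial time up to logarithms, assuming a bipartite planted clique conjecture of Brennan and Bresler. For $s\le n^{1/6}$ the ordinary planted clique conjecture suffices. The same thresholds govern approximate support recovery.

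**AMS 2000 subject classifications:** Primary 62C20; Secondary 62F12, 68Q17.

**Keywords and phrases:** Minimax rate, Planted clique, Singular information, Skew-t-normal distribution, Variable selection.

## 1. INTRODUCTION

Covariates may change the shape of a response as well as its centre and spread. The skew-normal (SN) distribution of Azzalini (1985) and the skew-t-normal (StN) distribution of Gómez et al. (2007) describe such changes by a skewness parameter. Wu, Tian, Zhang and Ma (2017) gave the location, the log-scale and the skewness of an StN response their own linear predictors, and asked which variables belong in each. For fixed dimension and nonsingular Fisher information, they showed that some local maximizer of a penalized likelihood has the oracle property. They left a diverging number of parameters open. Li, Wu and Ma (2017) considered the SN version.

Skewness is harder to learn than location or scale. A slight skewing of a normal law looks like a shift to first order, and like a change of scale to second order. The resulting singular information gives rates such as $n^{-1/4}$ and $n^{-1/6}$ in fixed dimension (Rotnitzky et al., 2000; Chiogna, 2005; Hallin and Ley, 2014). Song (2026) studies minimax slope estimation and support recovery under the related mechanism of weak Gaussian selection. Finite degrees of freedom $\nu$ remove the singularity, but this protection fades as $\nu$ grows.

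In high dimensions, a signal may also be identifiable and yet computationally out of reach. Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan and Bresler (2020) derived such gaps from planted clique conjectures. Fan et al. (2018) obtained statistical query bounds for sparse mixtures and phase retrieval. Damian et al. (2024), Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025) related the difficulty of Gaussian index models to their lowest informative moments. In the skewness problem, however, moments of several orders are informative, and they vanish at different speeds as the effect weakens and $\nu$ increases.

We determine the outcome of this competition for Gaussian covariates and bounded sparse coefficients, under Conditions (C1)–(C3) below. Suppose that $s$ skewness coefficients have size $\rho/\sqrt s$, and that the location and scale coefficients are unknown. For small $\rho$, the sample size needed to find most of the skewness variables has order

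$$
n_{\rm stat}=\frac{s\log p}{\rho^2/\nu^2+\rho^4}.
$$

In polynomial time, it suffices to have a sample of order

$$
n_{\rm comp}=\frac{s\log p}{\rho^2/\nu^2+\rho^4/s+\rho^6}.
$$

Under the conjectures and growth conditions of Theorem 3, the second expression is also necessary, up to logarithms. Thus tail weight decides whether there is a computational barrier. There is none when $\nu\rho$ is bounded, whereas near the SN model the two sample sizes can differ by a power of $s$. The hardness proof produces samples that are close in total variation to the exact StN regression model. To our knowledge, neither threshold has been published before.

Section 2 gives the model and the theorems, and Section 3 gives the algorithm. Section 4 describes the phase diagram, and Section 5 concludes. The two appendices contain the proofs.

## 2. SELECTION OF SKEWNESS VARIABLES

### 2.1 The joint model

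Let $t_\nu$ be the Student density, with $t_\infty=\varphi$, and put $\varepsilon=1/\nu$. For $\xi=(\mu,\ell,\lambda)$ and $\sigma=e^\ell$, the StN density is

$$
f(y;\xi)=\frac2\sigma\,t_\nu(x)\,\Phi(\lambda x),\qquad x=\frac{y-\mu}{\sigma}. \tag{1}
$$

We observe $n$ independent copies of $(X,Y)$. Given $X$, the response has density $f(\cdot\,;\xi_\theta(X))$, where

$$
\xi_\theta(X)=\big(\beta_0+\beta^\top X,\ \gamma_0+\gamma^\top X,\ \alpha_0+\alpha^\top X\big) \tag{2}
$$

and $\theta$ collects the intercepts and slopes. This is the model of Wu et al. (2017), with every covariate eligible for every predictor and with $\log\sigma$ in place of $\log\sigma^2$. As there, $\nu$ is known. It may depend on $n$.

The target is the support $S$ of $\alpha$. A common sign does not affect $S$, so we use the loss

$$
d(\alpha',\alpha)=\min\{\|\alpha'-\alpha\|,\ \|\alpha'+\alpha\|\}.
$$

### 2.2 A minimum distance estimator

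Define $F(\xi)\in L^2[0,1]$ by $F(\xi)(t)=\int_0^t f(y;\xi)\,dy$, and let

$$
D(\theta,\theta')^2=E\,\|F(\xi_\theta(X))-F(\xi_{\theta'}(X))\|^2 .
$$

Half of the sample is used in Section 3 to build a finite list of candidates. The estimator $\hat\theta$ is the candidate $\theta'$ that minimizes

$$
\sum_i\int_0^1\big\{1(0<Y_i\le t)-F(\xi_{\theta'}(X_i))(t)\big\}^2dt \tag{3}
$$

on the other half. The list depends on an integer $k\in\{1,\dots,s\}$, which sets the computational budget.

### 2.3 Theoretical properties

Fix $B\ge2$. We use the following conditions.

(C1) $X\sim N_p(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/B,B]$.

(C2) $\nu\in[3,\infty]$. The intercepts lie in $[-B,B]$. Each of $\beta,\gamma,\alpha$ has norm at most $B$ and at most $s$ nonzero entries.

(C3) $p\ge2$, $1\le s\le\sqrt p$ and $s\log p\le n\le p^B$.

Unless stated otherwise, positive constants $c,C$ depend only on $B$. In particular, they do not depend on $\nu$. Put

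$$
r=\Big(\frac{s\log p}{n}\Big)^{1/2},\qquad
\rho_k=\min\Big\{\nu r,\ \Big(\frac sk\Big)^{1/4}r^{1/2},\ r^{1/3}\Big\}. \tag{4}
$$

Then $r\le\rho_s=\min\{\nu r,r^{1/2}\}\le\rho_k\le\rho_1$. Running times refer to real arithmetic with one-dimensional integration and sampling.

**Theorem 1** (Attainable rates). *Under (C1)–(C3), $\hat\theta$ is computable in time $p^{Ck}$. With probability at least $1-C/p$,*

$$
d(\hat\alpha,\alpha)\le C\rho_k .
$$

*If $\|\alpha\|\ge C\rho_k$, then on the same event $d(\hat\alpha,\alpha)\le Cr/(\nu^{-1}+\|\alpha\|)$.*

Suppose that every nonzero $|\alpha_j|$ is at least $\rho/\sqrt s$, and let $\hat S=\{j:|\hat\alpha_j|>\rho/(2\sqrt s)\}$. Each mistake contributes at least $\rho^2/(4s)$ to the squared loss, so

$$
|\hat S\triangle S|\le 4s\,d(\hat\alpha,\alpha)^2/\rho^2. \tag{5}
$$

Theorem 1 therefore gives $o(s)$ mistakes whenever $\rho/\rho_k\to\infty$.

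For the converses, call $\alpha$ *$\rho$-flat* if $\alpha=\rho1_S/\sqrt s$ with $|S|=s$. Say that a selector *succeeds* if $|\hat S\triangle S|\le s/4$. By (5), an estimate with $d(\hat\alpha,\alpha)\le\rho/4$ gives a successful selector. The next two theorems thus apply to estimation as well.

**Theorem 2** (Statistical lower bound). *Suppose that $p\ge C$, $s\le\sqrt p$, $s\log p\le n$, $\nu\in[3,\infty]$ and $0<\rho\le c\rho_s$. For every selector, there is a parameter satisfying (C2), with $\rho$-flat $\alpha$ and $\Sigma=I$, at which the selector succeeds with probability at most $1/2$.*

Hence $\rho_s$ is the minimax rate. The computational bound uses one of two conjectures. Each says that no randomized polynomial-time test has both error probabilities tending to zero in the stated problem.

**(PC)** Distinguish $G(d,1/2)$ from the same graph with a clique planted on a uniformly random set of size $o(\sqrt d)$.

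**(BPC)** A binary matrix has $p$ columns and $h$ blocks of $q$ rows. Under the null, its entries are independent fair bits. Under the alternative, a uniform set of $s$ columns and one uniform row in each block are chosen, and the entries at their intersections are set to one. Here $s=o(\sqrt p)$, $h=o(q)$, and $p$ and $hq$ are polynomially related.

The first is the planted clique conjecture. The second is the $k$-partite bipartite planted clique conjecture of Brennan and Bresler (2020).

**Theorem 3** (Computational lower bound). *Fix $\delta\in(0,1/2)$. Let $n\to\infty$ with $n^\delta\le s\le n^{1-\delta}$, $s^2=o(p)$, $p\le n^{1/\delta}$ and any $\nu=\nu_n\in[3,\infty]$. Put $\rho=\rho_1/(\log n)^6$.*

*(i) Under (BPC), no randomized polynomial-time selector succeeds with probability tending to one uniformly over the models satisfying (C1)–(C2) with $\rho$-flat $\alpha$.*

*(ii) If also $s\le n^{1/6}$, the same conclusion holds under (PC), even when $\Sigma=I$ is known.*

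## 3. COMPUTATION

### 3.1 Algorithm

For a function $W$ of $(X,Y)$, let $b(W)=\Sigma^{-1}E(XW)$. We estimate this vector from a fresh batch of data. Let $\hat c$ be the coordinatewise median-of-means estimate of $E(XW)$, with $C\log p$ groups, and let $\hat\Sigma$ be the sample second moment of $X$. Solve the Dantzig program (Candès and Tao, 2007)

$$
\min\|b\|_1\quad\text{subject to}\quad\|\hat\Sigma b-\hat c\|_\infty\le C\sqrt{\log p/n}. \tag{6}
$$

Keep the $Cs$ largest coordinates and call the result $\hat b(W)$. Return zero if (6) is infeasible. The algorithm has a bounded number of stages, so each batch has size at least $cn$.

**Step 1.** Lemma 5 supplies a finite family of triples $(\psi_1,\psi_2,\psi_3)$ of smooth compactly supported functions, depending only on $B$. For each triple, compute
$$
\hat w_j=\hat b\big(\psi_j(Y,\hat w_1^\top X,\dots,\hat w_{j-1}^\top X)\big),\qquad j=1,2,3,
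$$
and record the span of these three vectors.

**Step 2.** Compute $\hat b_1=\hat b(Y)$ and a median-of-means estimate $\hat y$ of $EY$. Put $\hat R=Y-\hat y-\hat b_1^\top X$, $\hat b_2=\hat b(\hat R^2)$ and $\hat b_3=\hat b(\hat R^3)$.

**Step 3.** For each $u_0\in\mathbb Z^p$ with $\|u_0\|_1\le2k$, let $V_1=\operatorname{span}(\hat b_1,\hat b_2,\hat b_3,u_0)$. For $i=1,2$, form $V_{i+1}$ by adjoining to $V_i$ the vectors
$$
\hat b(\hat R\,u^\top X),\qquad \hat b(\hat R^2u^\top X),
$$
where $u$ runs through an orthonormal basis of $V_i$. Record $V_3$. The same batches serve for all $u_0$.

**Step 4.** For each recorded space, take a $1/n$-net of the parameters whose intercepts lie in $[-B,B]$ and whose slopes lie in that space and have norm at most $B^2$. Minimize (3) over the union of these nets.

Every recorded space has dimension at most 36, and there are at most $(2p+1)^{2k}$ seeds $u_0$. By (C3), the list size and the running time are at most $p^{Ck}$.

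**Remark 1:** Finding index directions through Stein's identity is classical; see Li (1992). Enlarging a subspace in stages is used by Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025). Enumerating sparse seeds is an idea used by Ding et al. (2024) for sparse principal components. The additional work here is to make the bounds uniform through the singularity.

**Remark 2:** No starting value is required. However, the family in Step 1 comes from a compactness argument and the nets are large. The algorithm establishes the polynomial-time rate and is not proposed as practical software.

### 3.2 Choosing the tuning parameters

The algorithm uses $s$, $B$ and $\nu$. The constants in (6) and in the truncation are taken sufficiently large at each stage. The choice $k=1$ gives polynomial time, and $k=s$ gives the minimax rate. If $\nu\le r^{-1/2}$, then $\rho_1=\rho_s$ and $k=1$ is already optimal.

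## 4. THE PHASE DIAGRAM AND AN EXAMPLE

Let $s=n^a$ and $\nu=n^b$, where $0<a<1$ and $0<b\le\infty$. Let $p$ be a power of $n$ with $s^2=o(p)$. Table 1 gives the exponent $x$ in the rate $n^{-x}$, ignoring logarithms.

*Table 1. Optimal exponents. Optimality in the last column assumes (BPC).*

| Regime | Minimax | Polynomial time |
|---|---|---|
| $b\le(1-a)/4$ | $(1-a)/2-b$ | $(1-a)/2-b$ |
| $(1-a)/4<b\le\min\{1/4,(1-a)/3\}$ | $(1-a)/4$ | $(1-a)/2-b$ |
| $a\le1/4$, $b>1/4$ | $(1-a)/4$ | $(1-2a)/4$ |
| $a>1/4$, $b>(1-a)/3$ | $(1-a)/4$ | $(1-a)/6$ |

The table has an informal explanation. Once linear location and scale effects are fitted, a skewness effect of norm $\rho$ leaves two traces. One is a quadratic term of size $\rho^2$ in the conditional variance. Using it fully requires a search over sparse directions, and examining one coordinate at a time loses a factor $\sqrt s$. The other is a linear term of size $\rho/\nu+\rho^3$ in the third moment, which sparse linear regression can use fully.

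For example, take $s=\sqrt n$. For $\nu=3,4,5$, the values suggested by Wu et al. (2017), the optimal rate $n^{-1/4}$ is attained in polynomial time. For the SN model, the minimax rate is $n^{-1/8}$, while the best polynomial-time rate under (BPC) is $n^{-1/12}$.

## 5. CONCLUSION

Under (C1)–(C3), we obtained the minimax rate for the skewness slopes and the threshold for approximate selection, uniformly from $\nu=3$ to the skew-normal limit. In the polynomial regimes of Theorem 3, and conditionally on planted clique conjectures, we also obtained the polynomial-time thresholds up to logarithms.

Non-Gaussian covariates and unknown $\nu$ are not treated. For $s>n^{1/6}$, the hard instances have an unknown covariance that tends to $I$ in operator norm. We have not proved hardness in that range when the covariance is known.

## APPENDIX A: PROPERTIES OF THE DENSITY (1)

Let $m(\lambda)$ and $v(\lambda)$ be the mean and variance of $f(\cdot\,;0,0,\lambda)$. Under (1), $|x|$ has the law of $|t_\nu|$ for every $\lambda$. Hence $v=(1-2\varepsilon)^{-1}-m^2$ is bounded above and away from zero. Also $m'$ is bounded and jointly continuous in $(\lambda,\varepsilon)$.

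We have
$$
t_\nu(x)\propto\exp\Big\{-\frac{1+\varepsilon}{2}\int_0^{x^2}\frac{dw}{1+\varepsilon w}\Big\}.
$$
Derivatives in $\varepsilon$ introduce only polynomially bounded factors. We may therefore fix a small $\varepsilon_0$ such that $m$, $v$ and the third cumulant $\kappa$ have bounded derivatives up to order five on $\mathbb R\times[0,\varepsilon_0]$. We also take $\varepsilon_0$ small enough that the finitely many moments used below for $\varepsilon\le\varepsilon_0$ are bounded.

Put $c_0=\sqrt{2/\pi}$, $m_0=m'(0)=c_0/(1-2\varepsilon)$ and $f_\lambda=f(\cdot\,;-m_0\lambda,0,\lambda)$. Direct differentiation gives

$$
\partial_\lambda f_\lambda(y)\big|_{\lambda=0}
=c_0\varepsilon\,\frac{y\{(1-2\varepsilon)y^2-3\}}{(1-2\varepsilon)(1+\varepsilon y^2)}\,t_\nu(y). \tag{A.1}
$$

Since $v'(0)=0$, this is the derivative at fixed mean and variance. Similarly, $\kappa'(0)=6c_0\varepsilon/\{(1-2\varepsilon)^2(1-4\varepsilon)\}$.

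For $\varepsilon=0$, the moment generating function is $2e^{t^2/2}\Phi(\bar\lambda t)$, where $\bar\lambda=\lambda/\sqrt{1+\lambda^2}$. Thus $m=c_0\bar\lambda$ and $\kappa=c_0(2c_0^2-1)\bar\lambda^3$, and the cumulant of order $j\ge3$ is $O(\lambda^j)$.

Let $\bar f$ be the density standardized to mean zero and variance one, and let $H_j$ be the monic Hermite polynomials. With $c_1=3c_0(2c_0^2-1)>0$, these facts and Taylor's theorem give, for $\varepsilon\le\varepsilon_0$,

$$
\begin{aligned}
\kappa'(\lambda)&=6c_0\varepsilon+c_1\lambda^2+O(\varepsilon^2+\varepsilon|\lambda|+|\lambda|^3),\\
\partial_\lambda\bar f&=\tfrac16(6c_0\varepsilon+c_1\lambda^2)H_3\varphi+O(\varepsilon^2+\varepsilon|\lambda|+|\lambda|^3).
\end{aligned} \tag{A.2}
$$

The first line holds for all $\lambda$, and the second holds locally uniformly.

We use the mean $M=\mu+e^\ell m(\lambda)$ and the log standard deviation $L=\ell+\frac12\log v(\lambda)$, as in the centred parametrization of Azzalini (1985). Define
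$$
d_0(\xi,\xi')=|M-M'|+|L-L'|+|\lambda-\lambda'|(\varepsilon+\lambda^2+\lambda'^2).
$$

**Lemma 1.** *(a) The three components of $\nabla_\xi f$ are linearly independent functions of $y$ unless $\lambda=\varepsilon=0$.*

*(b) Uniformly in $\varepsilon\in[0,1/3]$, we have $\|F(\xi)-F(\xi')\|\le Ce^{C(|\xi|+|\xi'|)}d_0(\xi,\xi')$.*

*(c) On each bounded set, $\|F(\xi)-F(\xi')\|\ge c\,d_0(\xi,\xi')$, with $c$ independent of $\varepsilon\in[0,1/3]$.*

**Proof.** (a) Divide the three derivatives by $t_\nu(x)$, and let $|x|\to\infty$ with $\lambda x\ge0$. For finite $\nu$, their orders are $|x|^{-1}$, $1$ and $|x|\varphi(\lambda x)$. For $\nu=\infty$ and $\lambda\ne0$, they are $|x|$, $x^2$ and $|x|\varphi(\lambda x)$. In each case the orders are distinct.

(b) Write $F=G(M,L,\lambda)$. For $y\in[0,1]$, the derivatives of $f$ are bounded by polynomials in $|\mu|$, $|\lambda|$ and $e^{|\ell|}$. This proves the claim for $\varepsilon\ge\varepsilon_0$. For $\varepsilon\le\varepsilon_0$, (A.2) shows that $\partial_\lambda G$ and $\partial_\lambda^2G$ vanish at $\lambda=\varepsilon=0$. Hence $\|\partial_\lambda G\|$ is at most such a polynomial times $\varepsilon+\lambda^2$. Integrate along a segment in $(M,L,\lambda)$.

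(c) First, $F$ is injective for each $\nu$. It determines $f$ by analyticity. For finite $\nu$, the singularities of $f$ are $\mu\pm i\sigma\sqrt\nu$. They are not cancelled, because $\Phi$ has real part $1/2$ on the imaginary axis. They determine $\mu$ and $\sigma$, and then $f$ determines $\lambda$. For $\nu=\infty$, the first three cumulants determine $\xi$.

Suppose that the ratio $\|F(\xi)-F(\xi')\|/d_0$ tends to zero along a sequence. After passing to a subsequence, $\varepsilon$ converges, and $\xi,\xi'$ have a common limit by injectivity. If the limit of $(\lambda,\varepsilon)$ is not $(0,0)$, then (a) and analyticity make the derivative of $G$ injective there, a contradiction. Otherwise (A.2) gives

$$
F(\xi)-F(\xi')=(M-M')\{G_1+o(1)\}+(L-L')\{G_2+o(1)\}+\{G_3+o(1)\}\int_{\lambda'}^{\lambda}(6c_0\varepsilon+c_1w^2)\,dw.
$$

Here $G_j$ is a nonzero multiple of a primitive of $H_j\varphi$, shifted and scaled in the same way for $j=1,2,3$. These functions are linearly independent. The integral has absolute value of order $|\lambda-\lambda'|(\varepsilon+\lambda^2+\lambda'^2)$, which is again a contradiction. ∎

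**Lemma 2.** *Under (C1), for $\nu\in[3,\infty]$ and parameters $\theta,\theta'$ of norm at most $C$,*
$$
c\,d(\alpha',\alpha)(\varepsilon+\|\alpha\|+\|\alpha'\|)\le D(\theta,\theta')\le C\|\theta-\theta'\|.
$$

**Proof.** The upper bound follows from Lemma 1(b). On bounded sets, $(\frac12\log v)'=-c_0^2\lambda+O(\varepsilon+\lambda^2)$. Lemma 1(c) therefore gives
$$
\varepsilon|\lambda-\lambda'|+\big|\ell-\ell'-\tfrac12c_0^2(\lambda^2-\lambda'^2)\big|\le C\|F(\xi)-F(\xi')\|.
$$
The six predictors are affine functions of a standard Gaussian vector of dimension at most six. Integrate the squared inequality over its unit ball. Equivalence of norms on quadratic polynomials yields
$$
\varepsilon\|\alpha-\alpha'\|+\|\alpha\alpha^\top-\alpha'\alpha'^\top\|_{\rm F}\le CD(\theta,\theta').
$$
The second term is at least $\|\alpha-\alpha'\|\|\alpha+\alpha'\|/\sqrt2$, which is at least $c\,d(\alpha',\alpha)(\|\alpha\|+\|\alpha'\|)$. ∎

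**Lemma 3.** *In model (2) with a standard Gaussian covariate vector $Z$, if $E(Z\mid Y)=0$, then $\beta=\gamma=\alpha=0$.*

**Proof.** Let $\nu<\infty$. As $y\to\infty$,
$$
y^\nu P(\pm Y>y\mid Z)\to c_\nu\,\sigma^\nu(1\pm\operatorname{sgn}\lambda),\qquad c_\nu>0,
$$
and the left side is bounded by $C_\nu(|\mu|+\sigma)^\nu$. Hence $E(Z\sigma^\nu)=0$, which gives $\gamma=0$. Next, $E(Z\operatorname{sgn}\lambda)=0$ gives $\alpha=0$. Finally, $E(ZY)=0$ gives $\beta=0$.

Let $\nu=\infty$, and suppose that $\gamma\ne0$. With $Z_1=\gamma^\top Z/\|\gamma\|$, the identity $E(Z_1Y^{2j})=0$ gives
$$
E(Y^{2j};Z_1\ge1)\le E(|Z_1|Y^{2j};Z_1\le0)\le(Cj)^j .
$$
But $|x|$ is independent of $Z$. By Minkowski's inequality, the $2j$-th root of the left side is at least $ce^{j\|\gamma\|^2}-C\sqrt j$ for large $j$. This is impossible, so $\gamma=0$. We may now take $\sigma=1$ and $\beta_0=0$.

Suppose that $a=\|\alpha\|>0$. Write $z=\alpha^\top Z/a$ and $\lambda=a(z-z_0)$. From $E(ZY)=0$ we get $\mu=-bz$, where
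$$
b=E\{z\,m(\lambda)\}=aE\,m'(\lambda).
$$
Since $|m|\le c_0$ and $0<m'\le c_0$, we have $0<b<a$ and $b\le2/\pi$. Substituting $z=z_0+w/t$ in $E(ze^{tY})=0$ gives
$$
\int(z_0+w/t)\,\varphi(z_0+w/t)\,e^{-bw}\,\Phi(t\bar\lambda)\,dw=0,\qquad t>0. \tag{A.3}
$$

Let $t\to\infty$. Then $t\bar\lambda\to aw$. On $-1\le\lambda\le0$ we have $\Phi(t\bar\lambda)\le e^{-a^2w^2/4}$. The region $\lambda<-1$ contributes at most $\exp\{b^2t^2/2-t^2/4+O(t)\}$, which is exponentially small because $b^2<1/2$. Dominated convergence in (A.3) now gives $z_0=0$. Multiplying (A.3) by $t$ and passing to the limit again gives $\int we^{-bw}\Phi(aw)\,dw=0$.

However, $\int e^{-bw}\Phi(aw)\,dw=b^{-1}e^{b^2/(2a^2)}$. Differentiating in $b$,
$$
\int we^{-bw}\Phi(aw)\,dw=e^{b^2/(2a^2)}(b^{-2}-a^{-2})>0 .
$$
Thus $\alpha=0$, and then $\beta=0$. ∎

## APPENDIX B: PROOFS OF THE THEOREMS

### B.1 The upper bound

Theorem 1 is trivial when $r\ge c$, so we assume that $r$ is small.

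**Lemma 4.** *Let $W$ be a fixed function of $Y$ and at most $Cs$ coordinates of $X$, with $EW^4\le C$. Then $\|\hat b(W)-b(W)\|\le Cr$ with probability at least $1-C/p$. Moreover, $\|b(W)-b(W')\|\le C\|W-W'\|_{L^2}$.*

**Proof.** The last claim follows from the Cauchy–Schwarz inequality. The function $E(W\mid X)$ depends on at most $Cs$ coordinates. By Gaussian conditioning, $b=b(W)$ is supported on them.

The median-of-means bound and Bernstein's inequality bound $\|\hat c-\Sigma b\|_\infty$ and $\|(\hat\Sigma-\Sigma)b\|_\infty$ by $C\sqrt{\log p/n}$. Thus $b$ is feasible in (6). The error $h$ of the solution satisfies $\|h\|_1\le C\sqrt s\|h\|$ and $h^\top\hat\Sigma h\le Cr\|h\|$.

By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cn}$, every $h$ satisfies
$$
(h^\top\hat\Sigma h)^{1/2}\ge\tfrac14\|\Sigma^{1/2}h\|-C\sqrt{\log p/n}\,\|h\|_1 .
$$
Hence $\|h\|\le Cr$. Keeping the largest coordinates at most doubles the error. ∎

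In the next two lemmas we use whitened coordinates. Thus $Z=\Sigma^{-1/2}X$, and each coefficient vector is multiplied by $\Sigma^{1/2}$. Norms change by bounded factors, and $b(W)$ becomes $E(ZW)$. Put
$$
N=\|\alpha\|+\|\gamma\|,\qquad\eta=\varepsilon+|\alpha_0|+N .
$$
Lemma 6 treats $\eta\le\eta_0$, for a small constant $\eta_0$ chosen there. Lemma 5 treats the remaining parameters.

**Lemma 5.** *For each $\eta_0>0$, there is a finite family of triples with the following property. If $\eta\ge\eta_0$, then with probability at least $1-C/p$, some space recorded in Step 1 is within $Cr$ of each of $\beta,\gamma,\alpha$. The family and $C$ depend only on $B$ and $\eta_0$.*

**Proof.** Let $\Theta$ be the matrix with columns $\beta,\gamma,\alpha$. Let $\vartheta$ consist of the intercepts, $\Theta^\top\Theta$ and $\varepsilon$. It ranges over a compact set of fixed dimension.

For a given triple, let $w_1,w_2,w_3$ be the population versions of the vectors in Step 1. Stein's identity gives
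$$
w_j=\Theta a_j+\sum_{i<j}c_{ij}w_i,\qquad
a_j=E\int\psi_j(y,w_1^\top Z,\dots,w_{j-1}^\top Z)\,\nabla_\xi f(y;\xi_\theta)\,dy\in\mathbb R^3, \tag{B.1}
$$
where the $c_{ij}$ are expected partial derivatives of $\psi_j$. By induction, $a_j$ and $c_{ij}$ are continuous functions of $\vartheta$ alone.

We claim that if $\eta>0$, some triple makes $a_1,a_2,a_3$ linearly independent. Suppose that independent $a_1,\dots,a_{j-1}$ have been obtained, where $j\le3$, and let $A$ be their span. Suppose that every choice of $\psi_j$ gives $a_j\in A$. Put $V=\Theta A=\operatorname{span}(w_1,\dots,w_{j-1})$.

Then $w_j\in V$ for every $\psi_j$, so $E(Z_{V^\perp}\mid Y,Z_V)=0$. Conditionally on $Z_V$, the model has the form (2), with slopes projected onto $V^\perp$. Lemma 3 shows that $\beta,\gamma,\alpha\in V$. Hence $\xi_\theta$ is a function of the arguments of $\psi_j$.

Take a nonzero $u\in\mathbb R^3$ orthogonal to $A$. Since $\psi_j$ is arbitrary, $u^\top\nabla_\xi f(\cdot\,;\xi_\theta)=0$ almost surely. By Lemma 1(a), $\varepsilon=0$ and $\lambda\equiv0$. The identity then reads
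$$
(u_1/\sigma+c_0u_3)x+u_2(x^2-1)=0 .
$$
This forces $\sigma$ to be constant. Thus $\eta=0$, which proves the claim.

By compactness of $\{\eta\ge\eta_0\}$, finitely many triples suffice to ensure that one of them has $|\det(a_1,a_2,a_3)|\ge c$. For that triple, (B.1) expresses $\beta,\gamma,\alpha$ as bounded combinations of $w_1,w_2,w_3$. Three applications of Lemma 4 give $\|\hat w_j-w_j\|\le Cr$. ∎

**Lemma 6.** *There is $\eta_0>0$ such that, if $\eta\le\eta_0$, the following holds with probability at least $1-C/p$. For some $V_3$ recorded in Step 3, the parameter $\theta^\circ$ obtained by projecting the three slopes onto $V_3$ satisfies $D(\theta,\theta^\circ)\le C(r+\rho_k^2)$. If $\|\alpha\|\ge C\rho_k$, then $D(\theta,\theta^\circ)\le Cr$.*

**Proof.** Take $\eta_0\le\varepsilon_0$. The factor $e^{\gamma_0}$ affects only constants, so set $\gamma_0=0$. Define
$$
b_1=b(Y),\quad R=Y-EY-b_1^\top Z,\quad b_2=b(R^2),\quad b_3=b(R^3),\quad T_ju=b(R^ju^\top Z).
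$$
For any one fixed seed, Lemma 4 shows that all vectors computed in Steps 2 and 3 are within $Cr$ of the corresponding $b_j$ or $T_ju$, with the required probability. Only one seed will be needed.

*Moment expansions.* Put $g=\gamma^\top Z$, $a=\alpha^\top Z$ and $J(g,a)=e^gm(\alpha_0+a)$. Stein's identity gives $b_1=\beta+\gamma E\partial_gJ+\alpha E\partial_aJ$. The conditional moments $h_j=E(R^j\mid Z)$ are the following functions of $(g,a)$, with $\lambda=\alpha_0+a$:
$$
\begin{aligned}
h_1&=J-EJ-gE\partial_gJ-aE\partial_aJ,\\
h_2&=e^{2g}v(\lambda)+h_1^2,\\
h_3&=e^{3g}\kappa(\lambda)+3e^{2g}v(\lambda)h_1+h_1^3 .
\end{aligned}
$$
Below, bounds on random quantities hold in each fixed $L^q$. We have $h_1=O(N^2)$. Both first derivatives of $h_1$ are $O(N)$ and have mean zero. Moreover,
$$
\partial_ah_1=c_0g+O(\eta N),\qquad e^{2g}v(\lambda)-v(\alpha_0)=2g+O(\eta N).
$$

Put $\Delta=\varepsilon+\alpha_0^2+N^2$. For $j=2,3$, we have $b_j=\gamma E\partial_gh_j+\alpha E\partial_ah_j$. Using (A.2),
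$$
b_2=\{2v(\alpha_0)+O(N)\}\gamma+\{v'(\alpha_0)+O(N)\}\alpha, \tag{B.2}
$$
$$
b_3=O(\Delta)\gamma+\big\{6c_0\varepsilon+c_1(\alpha_0^2+\|\alpha\|^2)+6c_0\|\gamma\|^2+O(\eta\Delta)\big\}\alpha . \tag{B.3}
$$
The term $6c_0\|\gamma\|^2$ comes from $3E[\{e^{2g}v(\lambda)-v(\alpha_0)\}\partial_ah_1]$. All leading terms in the coefficient of $\alpha$ are nonnegative. For small $\eta_0$, that coefficient is therefore at least $c\Delta$.

The second-order Stein identity gives $T_j=(ER^j)I+E\nabla_Z^2h_j$. Hence
$$
T_1=c_0(\gamma\alpha^\top+\alpha\gamma^\top)+\mathcal E_1,\qquad
T_2=(ER^2)I+4\gamma\gamma^\top-2c_0^2\alpha\alpha^\top+\mathcal E_2. \tag{B.4}
$$
Each $\mathcal E_j$ is a combination of the four outer products of $\alpha$ and $\gamma$, with coefficients $O(\eta)$.

*Distances to the subspaces.* Let $P_i$ be the projection onto $V_i$, and put $Q_i=I-P_i$ and $\tau_i=\|Q_i\alpha\|$. We have $\|Q_ib_j\|\le Cr$ and $v'(\alpha_0)=O(\eta)$. Applying $Q_i$ to (B.2) and then to (B.3) gives, for small $\eta_0$,
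$$
\|Q_i\gamma\|\le C(\eta\tau_i+r),\qquad \Delta\tau_i\le Cr. \tag{B.5}
$$

Let $u$ be a basis vector of $V_i$ used in Step 3. Then $Q_{i+1}u=0$ and $\|Q_{i+1}T_ju\|\le Cr$. By (B.4) and (B.5), the vectors $Q_{i+1}T_1u$ and $Q_{i+1}T_2u$ equal
$$
c_0(\gamma^\top u)\,Q_{i+1}\alpha\qquad\text{and}\qquad-2c_0^2(\alpha^\top u)\,Q_{i+1}\alpha,
$$
up to errors $O\{(\eta\tau_{i+1}+r)(|\gamma^\top u|+|\alpha^\top u|)\}$. Add the two bounds, absorb the terms containing $\eta$, and sum over the basis. This gives
$$
\tau_{i+1}\big(\|P_i\alpha\|+\|P_i\gamma\|\big)\le Cr,\qquad i=1,2. \tag{B.6}
$$

*Choice of the seed.* In this paragraph we use the original coordinates. If $\alpha=0$, any seed will do. Otherwise, let $y$ keep the $k$ entries of $\Sigma\alpha$ that are largest in absolute value. Since $\|(\Sigma\alpha)_S\|\ge\|\alpha\|/B$, we have $\|y\|\ge c\sqrt{k/s}\,\|\alpha\|$. Obtain $u_0$ by rounding the nonzero entries of $\sqrt k\,y/\|y\|$ away from zero. Then
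$$
\|u_0\|_1\le2k,\qquad\|u_0\|\le2\sqrt k,\qquad u_0^\top\Sigma\alpha\ge\sqrt k\,\|y\|.
$$

For this seed, $\|P_1\alpha\|\ge c\sqrt{k/s}\,\|\alpha\|$. Since $\tau_2\le\|\alpha\|$, (B.5) and (B.6) yield
$$
\varepsilon\tau_2+\tau_2^3+\sqrt{k/s}\,\tau_2^2\le Cr .
$$
Thus $\tau_2\le C\rho_k$. By (B.5), $\|P_2\alpha\|+\|P_2\gamma\|\ge N-C\rho_k$. A second use of (B.6) gives
$$
N\tau_3\le C(r+\rho_k^2),\qquad\text{and}\qquad N\tau_3\le Cr\ \text{ if }N\ge 2C\rho_k. \tag{B.7}
$$

*The projected parameter.* The predictors of $\theta^\circ$ at $Z$ are those of $\theta$ at $P_3Z$. We bound the three terms of $d_0$.

First, $M=EY+b_1^\top Z+h_1$, so
$$
M-M^\circ=(Q_3b_1)^\top Z+O\{N(\tau_3+r)\}=O(r+N\tau_3).
$$
Second, by (B.2),
$$
L-L^\circ=\Big\{Q_3\gamma+\frac{v'(\alpha_0)}{2v(\alpha_0)}Q_3\alpha\Big\}^\top Z+O(N\tau_3)=O(r+N\tau_3).
$$
The third term is $O(\tau_3\Delta)=O(r)$ by (B.5). Lemma 1(b), Hölder's inequality and (B.7) finish the proof. ∎

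**Proof of Theorem 1.** The projected slopes have norm at most $B^2$ in the original coordinates. By Lemmas 2, 5 and 6, the list therefore contains a candidate at $D$-distance at most $C(r+\rho_k^2)$ from $\theta$. If $\|\alpha\|\ge C\rho_k$, it contains one at distance at most $Cr$.

For any $\theta'$, the difference between the summands of (3) at $\theta'$ and at $\theta$ is bounded. Its mean is $D(\theta,\theta')^2$, and its variance is at most $CD(\theta,\theta')^2$. Bernstein's inequality and a union bound over the list give, with probability at least $1-C/p$,
$$
D(\theta,\hat\theta)^2\le3\min_{\theta'}D(\theta,\theta')^2+Ck\log p/n .
$$
The last term is at most $Cr^2$. Lemma 2 now proves the second assertion.

For the first assertion, write $\hat d=d(\hat\alpha,\alpha)$. Since $r\le\rho_k(\varepsilon+\rho_k)$, Lemma 2 gives $\hat d(\varepsilon+\hat d)\le C\rho_k(\varepsilon+\rho_k)$. Hence $\hat d\le C\rho_k$. ∎

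### B.2 The statistical lower bound

**Proof of Theorem 2.** Let $u=1_S/\sqrt s$ and $\lambda=\rho u^\top X$. Let $P_0$ be the model with $\theta=0$.

If $\varepsilon\ge\varepsilon_0$, let $P_S$ have $\alpha=\rho u$ and all other parameters zero. Its conditional $\chi^2$-divergence from $t_\nu$ is $\int\{2\Phi(\lambda y)-1\}^2t_\nu(y)\,dy\le3c_0^2\lambda^2$.

If $\varepsilon<\varepsilon_0$, also set $\beta=-m_0\rho u$, so that the conditional density is $f_\lambda$. With $x=y+m_0\lambda$,
$$
|\partial_\lambda^2f_\lambda(y)|\le C\,t_\nu(x)(1+|x|+|\lambda|)^2 .
$$
Also $1+\varepsilon y^2\le(1+\varepsilon x^2)^{3/2}\exp(3\varepsilon m_0^2\lambda^2)$, which implies $t_\nu(y)\ge c\,t_\nu(x)^{3/2}e^{-C\lambda^2}$. Hence $\int(\partial_\lambda^2f_\lambda)^2/t_\nu\le Ce^{C\lambda^2}$. By (A.1) and Taylor's theorem,
$$
\chi^2(f_\lambda\,\|\,t_\nu)\le C(\varepsilon^2\lambda^2+\lambda^4)e^{C\lambda^2}.
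$$

In both cases, $\mathrm{KL}(P_S\|P_0)\le C\rho^2(\varepsilon+\rho)^2$ for small $\rho$. Take $S$ uniform. If $\rho\le c\rho_s$, the mutual information between $S$ and the sample is at most $Cc^2s\log p$.

There are at least $p^{s/2}$ supports, and any fixed $\hat S$ succeeds for at most $(p+1)^{s/4}$ of them. Fano's inequality bounds the average success probability by
$$
\frac{Cc^2s\log p+\log2}{(s/2)\log p-(s/4)\log(p+1)} .
$$
This is at most $1/2$ when $c$ is small and $p$ is large. ∎

### B.3 The computational lower bound

The reductions build on the Gaussianization of Ma and Wu (2015) and the Bernoulli rotations of Brennan and Bresler (2020). Nearly positive signed kernels are also used by Lou et al. (2024). In part (i), the rows of the rotation matrix are drawn conditionally on the responses.

**Proof of Theorem 3.** Suppose that a selector as described exists. If $\nu\le r^{-1/2}$ along a subsequence, then $\rho_1=\rho_s$ there, contradicting Theorem 2. We may thus assume that $\nu>r^{-1/2}\ge n^{\delta/5}$. Constants may now depend on $\delta$.

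Put $\Lambda=\log n$. By (4),
$$
\rho\le n^{-\delta/7},\qquad
\rho\le C\sqrt s\,n^{-1/4}\Lambda^{-23/4},\qquad
\rho\varepsilon+\rho^3\le C\sqrt{s/n}\,\Lambda^{-11/2}. \tag{B.8}
$$

We use three facts.

*Gaussianization.* Replace a bit equal to 1 by a draw from $N(1/\Lambda,1)$. Replace a bit equal to 0 by a draw with density proportional to $\{2\varphi(x)-\varphi(x-1/\Lambda)\}_+$. A fair bit then becomes $N(0,1)$ up to total variation $e^{-c\Lambda^2}$. We may therefore treat all input entries as independent unit-variance normals, with mean $1/\Lambda$ at planted positions and mean zero elsewhere.

*Contraction.* If $W\sim N(w,I)$, $\|K\|\le1$ and $G$ is an independent standard Gaussian vector, then
$$
KW+(I-KK^\top)^{1/2}G\sim N(Kw,I). \tag{B.9}
$$

*Expansion.* For $|y|\le\Lambda$ and $|\lambda|\le1/\Lambda$, differentiation gives $|\partial_\lambda^jf_\lambda(y)|\le C_j\Lambda^jt_\nu(y)$. Let $A_j=\partial_\lambda^jf_\lambda|_{\lambda=0}/t_\nu$. On this range, for each fixed $j_0$,
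$$
\frac{f_\lambda(y)}{t_\nu(y)}=\sum_{j=0}^{j_0}\frac{A_j(y)\lambda^j}{j!}+O\big(|\Lambda\lambda|^{j_0+1}\big),\qquad |A_j|\le C_j\Lambda^j,\qquad|A_1|\le C\varepsilon\Lambda^3. \tag{B.10}
$$
The last bound is from (A.1). Since $\nu\ge n^{\delta/5}$, both $t_\nu$ and $\varphi$ have mass at most $e^{-c\Lambda^2}$ outside $[-\Lambda/2,\Lambda/2]$.

**Part (i).** Put $u=1_S/\sqrt s$, $a=\rho\Lambda^3$ and $\omega=a/\sqrt{1+a^2}$. The target law is
$$
X\sim N(0,I+a^2uu^\top),\qquad Y\mid X\sim f_{\rho u^\top X}. \tag{B.11}
$$
It satisfies (C1)–(C2), and its skewness vector is $\rho$-flat.

We first approximate (B.11) by a mixture whose mixing law does not depend on $u$. Let $\zeta=u^\top X/\sqrt{1+a^2}$. Choose a constant $j_0$ with $(\rho\Lambda^2)^{j_0+1}\le n^{-2}$. Substitute $\lambda=\rho\sqrt{1+a^2}\,\zeta$ in the polynomial in (B.10), and write the result as $\sum_{j\le j_0}p_j(y)H_j(\zeta)$. For $|y|\le\Lambda$,
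$$
p_0=1+o(1),\qquad |p_j|\le C(\rho\Lambda)^j,\qquad|p_1|\le C(\rho\varepsilon+\rho^3)\Lambda^3 .
$$
The bound on $p_1$ holds because only odd powers contribute to it.

Let $(Y,g)$ have density proportional to
$$
t_\nu(y)\,\varphi(g)\sum_{j\le j_0}p_j(y)\,\omega^{-j}H_j(g),\qquad |y|,|g|\le\Lambda. \tag{B.12}
$$
For $j\ge1$, the $j$-th term of the sum is $O(\Lambda^{-j})$, so this density is positive. Set $X=agu+G$, with $G\sim N_p(0,I)$ independent of $(Y,g)$.

The kernel $\zeta\mid g\sim N(\omega g,1-\omega^2)$ maps $\varphi H_j$ to $\omega^j\varphi H_j$. Removing the restriction on $g$ changes (B.12) by at most $e^{-c\Lambda^2}$ in $L^1$. By (B.10), the law of $(\zeta,Y)$ is therefore within $O(n^{-2})$ of its law under (B.11). Under both laws, the component of $X$ orthogonal to $u$ is standard Gaussian and independent of $(\zeta,Y)$. Thus $(X,Y)$ is within total variation $O(n^{-2})$ of (B.11). Hermite orthogonality also gives
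$$
|E(ag\mid Y)|\le C(\rho\varepsilon+\rho^3)\Lambda^3. \tag{B.13}
$$

Now take a (BPC) instance with $q=\lceil\sqrt n\,\Lambda\rceil$ and $h=\lceil n/q\rceil=o(q)$. After Gaussianization, each block equals $(\sqrt s/\Lambda)\,e_Ju^\top$ plus a standard Gaussian matrix, where $J$ is its planted row.

For each block, draw $Y_1,\dots,Y_q$ independently from the first marginal of (B.12). Given these, draw $g_{ij}$, $1\le i,j\le q$, independently from the conditional law of $g$ given $Y_i$. Put $K=(a\Lambda/\sqrt s)(g_{ij})$.

A $q\times q$ matrix of independent centred entries bounded by one has norm at most $C\sqrt q$ with probability at least $1-2e^{-q}$ (Vershynin, 2018, Theorem 4.4.5). With (B.13) and (B.8), this gives, in all blocks with probability tending to one,
$$
\|K\|\le\frac{C\Lambda}{\sqrt s}\big\{\rho\Lambda^4\sqrt q+q(\rho\varepsilon+\rho^3)\Lambda^3\big\}\le C(\Lambda^{-1/4}+\Lambda^{-1/2})<1 .
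$$

Apply (B.9) to each column of the block. The resulting rows are $X_i=ag_{iJ}u+G_i$, with independent standard Gaussian $G_i$. Since $J$ is independent of our draws, the pairs $(Y_i,g_{iJ})$ are independent with law (B.12). Keeping $n$ pairs $(X_i,Y_i)$ from the blocks gives a sample within total variation $o(1)$ of an independent sample from (B.11).

Run the selector on this sample. Declare the matrix planted if $3s/4\le|\hat S|\le5s/4$ and every block has a row with at least $4|\hat S|/5$ ones in the columns $\hat S$. Under the alternative, this occurs whenever the selector succeeds. Under the null, the probability that any set passes the check is at most $(p+1)^{2s}(qe^{-cs})^h\to0$. This contradicts (BPC).

**Part (ii).** Let $d=\min\{p,\lceil s^2\Lambda\rceil\}$. Take a (PC) instance with $d+2$ vertices and clique size $s+2$. Run the following procedure for every ordered pair of vertices. We analyse it for a pair inside the clique. Label the other vertices $1,\dots,d$, and let $S$ be the rest of the clique.

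Draw $X_1,\dots,X_n$ independently from $N_p(0,I)$, and let $z_i=u^\top X_i$ with $u=1_S/\sqrt s$. Assign features to edges as follows.

- The edge from the first distinguished vertex to $j$ receives $X_{ij}$.
- The edge from the second distinguished vertex to $j$ receives $(X_{ij}^2-1)/2$.
- The edge $\{j,l\}$ receives $X_{ij}X_{il}$.

Let $\mathcal X_1$ be the matrix of linear features and $\mathcal X_2$ the matrix of quadratic features. Their row sums over planted edges are $\sqrt s\,z_i$ and $s(z_i^2-1)/2$.

Each matrix has independent rows with second moment at most $I$. With probability tending to one, all squared row norms are at most $Cd^2$. The matrix Chernoff inequality (Tropp, 2012), applied to the truncated rows, gives $\|\mathcal X_j\|\le2\sqrt n$ outside an event of probability $d^2e^{-cn/d^2}+o(1)=o(1)$.

Apply (B.9) to the Gaussianized edges, with $K=\mathcal X_j/(2\sqrt n)$. Conditionally on the covariates, this produces independent variables
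$$
U_i\sim N(a_1z_i,1),\qquad U_i'\sim N\big(a_2(z_i^2-1),1\big),\qquad
a_1=\frac{\sqrt s}{2\Lambda\sqrt n},\quad a_2=\frac{s}{4\Lambda\sqrt n}.
$$
If $|U_i|,|U_i'|\le\Lambda$, draw $Y_i$ on $[-\Lambda,\Lambda]$ with density proportional to
$$
t_\nu(y)\Big\{1+\rho A_1(y)\frac{U_i}{a_1}+\frac{\rho^2A_2(y)}2\Big(1+\frac{U_i'}{a_2}\Big)\Big\}.
$$
Otherwise set $Y_i=0$. By (B.8) and (B.10), the expression in braces is $1+o(1)$. The normalizing constant is $1+O(n^{-2})$, because $\int A_jt_\nu=0$ for $j=1,2$.

Suppose that $|z_i|\le\Lambda$, and average over $U_i$ and $U_i'$. Up to $O(n^{-2})$ in $L^1$, the result is the second-order expansion of $f_{\rho z_i}$ on $[-\Lambda,\Lambda]$. By (B.10), the squared Hellinger distance from the model $X\sim N(0,I)$, $Y\mid X\sim f_{\rho u^\top X}$ is $O\{(\rho\Lambda^2)^6+n^{-2}\}$ per observation. Since $s\le n^{1/6}$, (B.8) makes this $o(1/n)$. The whole sample is therefore within total variation $o(1)$ of a sample from that model.

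Run the selector. Declare the graph planted if, in some run, $\hat S\cap\{1,\dots,d\}$ has size between $3s/4$ and $5s/4$ and edge density at least $3/5$. If the selector succeeds, at least four fifths of this set lies in the clique, so the check is passed for large $n$. Under the null, such a set exists with probability at most $(d+3)^{2s}e^{-cs^2}\to0$. This contradicts (PC). ∎
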